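# The Optimal Mechanism in Differential Privacy Beyond Additive Noise: Two Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an $\epsilon$-differentially private mechanism for a $d$-dimensional real-valued query can gain by letting its noise depend on the query output. Sensitivity is measured in an arbitrary norm, and the cost is a power of that norm. The best additive noise is known to be the staircase; let $V$ be its cost. For $d\le2$ we show that any cost a mechanism saves over the staircase at some query outputs is lost in full at others. For $d\ge3$ a mechanism can beat the staircase at every query output. When the unit ball is a polytope, or is smooth with positive curvature, we characterize to order $n^{-2}$ the cost profiles achievable on a range of size $n$. For example, the minimax $\ell^1$ cost on $[0,n]^d$ is $V-2\pi^2V^3/(dn)^2+o(n^{-2})$. Post-processing the staircase attains the optimal $n^{-2}$ term for the $\ell^1$, $\ell^2$ and $\ell^\infty$ norms. It fails to do so for replace-one histograms with four or more bins, where the shape of the noise has to vary.

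## I. Introduction

Differential privacy limits how much the distribution of a published statistic can change when one person's record changes [1]. For a real-valued query, the usual way to meet this requirement is to add noise that is independent of the data. Geng and Viswanath showed that the best such noise has a staircase-shaped density, first on the line [2] and then in the plane with the $\ell^1$ norm [3]. Kulesza, Suresh and Wang extended this to every dimension and norm [5].

These theorems compare additive noises with one another. A general mechanism may use a different noise distribution for each query output $x$, so its expected cost is a function $R(x)$. Whether the staircase is the optimal *mechanism* depends on which functions $R$ can be achieved. We prove three results on this question.

1. The staircase mechanism is undominated among all private mechanisms if and only if $d\le2$. This holds for every norm and every $\epsilon$.
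2. On a large range, a profile $R$ is achievable to second order exactly when an associated Schrödinger operator is nonnegative. This gives the optimal minimax and Bayesian costs to second order, with an explicit coefficient matrix $\kappa$.
3. Post-processing the staircase attains these costs exactly when the centroids of the faces of the unit ball depend linearly on their normals.

The main work is in the lower bounds, which must cover every way of varying the noise with the data.

### A. Related Work

The restriction to additive noise in [3] rests on a reduction in [2], which concerns worst-case cost and needs a technical condition on the mechanism. Optimality among additive noises in all dimensions was conjectured in [3], [4] and proved in [5]. Melbourne, Diaz and Asoodeh [6] give a proof by rearrangement, and our Lemma 6 is a quantitative version of that idea. Hardt and Talwar [7] prove lower bounds for arbitrary mechanisms, but not with sharp constants.

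For a single count, Ghosh, Roughgarden and Sundararajan [8] and Gupte and Sundararajan [9] show that post-processed geometric noise is exactly optimal for Bayesian and minimax users. Brenner and Nissim [10] rule out such a universally optimal mechanism for sums and histograms. Padakandla, Kumar and Szpankowski [11] find the leading term of the optimal cost for integer histograms under multinomial priors. In our setting the leading term is $V$, and the effect of data dependence first appears in the next term.

Our results have classical counterparts in statistics, where the noise is given and only the estimator is chosen. There the threshold between dimensions two and three is due to Stein, James and Brown [12]–[14]. The second-order theory in terms of Fisher information and Dirichlet eigenvalues is due to Levit [15] and Bickel [16]. Theorem 1(c) and the post-processing formula in Theorem 3 adapt those arguments, and our use of spreading priors is Blyth's method [17]. Balle and Wang [18] applied James–Stein shrinkage to the Gaussian mechanism. None of these works bounds what can be gained by changing the noise as well. The operator $\Lambda$ below goes back to Hilbert's proof of the Brunn–Minkowski inequality; see [19].

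### B. Organization

Section II sets up the problem, and Section III states the theorems. Section IV evaluates $\kappa$ for the standard norms. Section V contains the proofs.

## II. Problem Formulation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with closed unit ball $B$ and open unit ball $B^\circ$. We write $|\cdot|$ for the Euclidean norm. A query $q$ has sensitivity $\Delta$ if $\|q(D_1)-q(D_2)\|\le\Delta$ for neighboring databases. We rescale so that $\Delta=1$.

As in [2], a mechanism sees the database only through $x=q(D)$, and it must protect every pair of query outputs within the sensitivity.

**Definition 1.** Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $\epsilon>0$. A *private mechanism on $\Omega$* is a Markov kernel $\mathcal K$ from $\Omega$ to $\mathbb R^d$ such that
$$\mathcal K(S\mid x)\le e^\epsilon\,\mathcal K(S\mid x')$$
for all Borel sets $S$ and all $x,x'\in\Omega$ with $\|x-x'\|\le1$.

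Fix $p\ge1$ and the cost function $\mathcal L(z)=\|z\|^p$. The *cost profile* of $\mathcal K$ is
$$R_{\mathcal K}(x)=\int\mathcal L(y-x)\,\mathcal K(dy\mid x).$$
The setting of [3] is $d=2$, $p=1$ and the $\ell^1$ norm.

Put $b=e^{-\epsilon}$. The staircase density with parameter $\gamma$ is
$$f_\gamma\ \propto\ \sum_{k\ge0}b^k\,\mathbf 1_{(k+\gamma)B}.$$
Its cost is continuous in $\gamma\in[0,1]$, and $f_0=f_1$ almost everywhere. From now on $\gamma\in(0,1]$ denotes a minimizer and $V$ the minimum cost. The *staircase mechanism* outputs $x+Z$ with $Z\sim f_\gamma$, so its profile is the constant $V$. With
$$r_k=k+\gamma,\qquad S_j=\sum_{k\ge0}b^kr_k^{\,j},$$
we have $V=\frac d{d+p}S_{d+p}/S_d$.

We say that $\mathcal K$ *dominates* the staircase if $R_{\mathcal K}\le V$ everywhere and $R_{\mathcal K}<V$ on a set of positive Lebesgue measure.

## III. Main Results

**Theorem 1.** *The following hold for every norm, every $p\ge1$ and every $\epsilon>0$.*

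*(a) Every private mechanism on $\mathbb R^d$ has $\sup_xR_{\mathcal K}(x)\ge V$.*

*(b) If $d\le2$, every private mechanism on $\mathbb R^d$ satisfies*
$$\int(V-R_{\mathcal K})_+\,dx\ \le\ \int(R_{\mathcal K}-V)_+\,dx.$$
*In particular, no private mechanism dominates the staircase.*

*(c) If $d\ge3$, there are a private mechanism and a constant $c>0$ with $R_{\mathcal K}(x)\le V-c/(1+|x|^2)$ for all $x$.*

To state the exact gain we need some geometry. Let $\mu$ be the law of $U/\|U\|$ for $U$ uniform in $B$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. For $\omega\in\partial B$, let $\nu(\omega)$ be the gradient of the norm at $\omega$. It exists $\mu$-almost everywhere, and $\nu(\omega)\cdot\omega=1$.

Call $B$ *regular* in the following two cases. In each we define an operator $\Lambda$ and a vector-valued function $\bar\omega$ on $\partial B$.

- **Polytopes.** Here $\bar\omega$ is the centroid of the facet containing $\omega$. The operator acts on functions that are constant on each facet:
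$$(\Lambda s)_F=\frac1{\mu(F)}\sum_{F'}w_{FF'}(s_F-s_{F'}),\qquad w_{FF'}=\frac{d-1}d\cdot\frac{\mathrm{vol}_{d-1}\big(\mathrm{conv}(0,F\cap F')\big)}{|\nu_F-\nu_{F'}|\;\mathrm{vol}_d(B)}.$$
The sum is over the facets $F'$ that meet $F$ in a *ridge*, that is, a face of dimension $d-2$. For $d=1$ we set $\Lambda=0$.

- **Smooth balls,** meaning that $\partial B$ is $C^\infty$ with positive curvature. Here $\bar\omega=\omega$. For smooth $s$, let $\tilde s$ be the positively 1-homogeneous function with $\tilde s\circ\nu=s$, and set
$$\Lambda s=(d-1)s-\mathrm{tr}\big(\nabla^2\tilde s(\nu)\,\nabla^2\|\cdot\|\big).$$
For the Euclidean ball this is minus the spherical Laplacian.

Define
$$\alpha_0=\frac{dp\,S_{d+p-2}}{S_d},\qquad \beta=\frac{d\,(VS_{d-2}-S_{d+p-2})}{S_d},\qquad \alpha=\alpha_0-(d-1)\beta.$$
We will see that $\alpha,\beta>0$ and that $\Lambda$ is symmetric and nonnegative. The *gain matrix* is the positive definite matrix
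$$\kappa_{ij}=\frac{(pV)^2}2\,\big\langle\bar\omega_i,\ (\alpha+\beta\Lambda)^{-1}\bar\omega_j\big\rangle.\tag{1}$$

**Theorem 2.** *Let $B$ be regular, and let $\Omega$ be bounded, open and convex. The infima below are over all private mechanisms on $n\Omega$, and $n\to\infty$.*

*(a) If $g\in C_c^\infty(\Omega)$ and $\int g^2=1$, then*
$$\inf_{\mathcal K}\int R_{\mathcal K}(nu)\,g(u)^2\,du=V-\frac4{n^2}\int\nabla g^{\top}\kappa\nabla g+o(n^{-2}).$$

*(b) For $W\in C(\overline\Omega)$, let*
$$\lambda(\Omega,W)=\inf\Big\{\int\big(4\nabla g^\top\kappa\nabla g+Wg^2\big)\ :\ g\in C_c^\infty(\Omega),\ \int g^2=1\Big\}.$$
*Then*
$$\inf_{\mathcal K}\ \sup_{u\in\Omega}\ \big\{n^2\,(R_{\mathcal K}(nu)-V)-W(u)\big\}\ \longrightarrow\ -\lambda(\Omega,W).$$

Thus one can achieve $R_{\mathcal K}(x)\le V+n^{-2}W(x/n)+o(n^{-2})$ uniformly on $n\Omega$ if and only if the Dirichlet operator $-4\,\mathrm{div}(\kappa\nabla)+W$ is nonnegative. The case $W=0$ gives the minimax cost.

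For any norm, put
$$N=\int\nu\nu^\top d\mu,\qquad \kappa_0=\frac{(pV)^2}{2d^2\alpha_0}\,N^{-1}.$$

**Theorem 3.** *(a) For every norm, if the infima in Theorem 2 are restricted to post-processings of the staircase mechanism, then its conclusions hold with $\kappa_0$ in place of $\kappa$.*

*(b) If $B$ is regular, then $\kappa-\kappa_0$ is positive semidefinite. It vanishes if and only if $\bar\omega$ is a linear function of $\nu$.*

*Proof idea.* We view a mechanism one output at a time. The likelihood of an output, as a function of $x$, is itself an unnormalized private density. Deforming this density away from the staircase creates a flux, which moves cost from one side of the output to the other. We show that a flux of size $t$ always has an excess cost of at least order $t^2$. A steady flux to infinity decays like $|x|^{1-d}$, and this is square integrable at infinity only when $d\ge3$. Finding the cheapest deformation with a given flux yields (1). Section V gives the full argument.

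For balls that are not regular, our proofs show that the minimax gain on $n\Omega$ is $\Theta(n^{-2})$, but they do not identify the constant.

## IV. The Gain Matrix and Asymptotic Analysis

The divergence theorem on $B$ gives
$$\int\omega\,\nu^\top d\mu=I/d.\tag{2}$$

*Proof of Theorem 3(b).* By Lemma 9(a) below, $\Lambda\nu=(d-1)\nu$. So the components of $\nu$ are eigenfunctions of $\alpha+\beta\Lambda$ with eigenvalue $\alpha_0$. Identity (2) also holds with $\bar\omega$ in place of $\omega$. Hence the projection of $\bar\omega$ onto the span of these components is $N^{-1}\nu/d$. Write $\omega^\perp=\bar\omega-N^{-1}\nu/d$. Then (1) splits as
$$\kappa_{ij}=(\kappa_0)_{ij}+\frac{(pV)^2}2\big\langle\omega^\perp_i,(\alpha+\beta\Lambda)^{-1}\omega^\perp_j\big\rangle.$$
The last matrix is positive semidefinite, and it vanishes exactly when $\omega^\perp=0$. ∎

For the $\ell^1$ norm, $\bar\omega=\nu/d$ and $N=I$. For the $\ell^2$ and $\ell^\infty$ norms, $\bar\omega=\nu$ and $N=I/d$. So $\kappa=\kappa_0$ in these three cases. When $p=1$, stationarity of $\gamma$ (see (3) below) gives $S_d=VS_{d-1}$, and hence $\alpha_0=d/V$.

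**Corollary 4.** *For $\ell^1$ sensitivity and $\ell^1$ cost, $\kappa=\frac12(V/d)^3I$. The minimax cost over all private mechanisms is*
$$V-\frac{2\pi^2V^3}{d^2n^2}+o(n^{-2})\quad\text{on }(0,n)^d,$$
*and, for $d=2$,*
$$V-\frac{5\pi^2V^3}{4n^2}+o(n^{-2})\quad\text{on }\{x_1,x_2>0,\ x_1+x_2<n\}.$$

Indeed, for $n=1$ the first Dirichlet eigenvalues of the Laplacian on these domains are $d\pi^2$ and $5\pi^2$. By scaling, both formulas hold for any sensitivity $\Delta$.

For $d=2$, the expansions in [3] give $V\sim2\Delta/\epsilon$ as $\epsilon\to0$ and $V\sim2^{1/3}\Delta e^{-\epsilon/3}$ as $\epsilon\to\infty$. So for a two-bin histogram, the coefficient of $n^{-2}$ in the gain behaves like $10\pi^2\Delta^3/\epsilon^3$ at high privacy and like $\frac52\pi^2\Delta^3e^{-\epsilon}$ at low privacy.

**When post-processing is not enough.** If $\kappa\ne\kappa_0$, post-processing the staircase is strictly suboptimal at order $n^{-2}$ for every prior in Theorem 2(a). For a smooth ball, $\omega^\perp=0$ forces $d\,\omega^\top N\omega=1$ on $\partial B$. So $\kappa\neq\kappa_0$ for every smooth ball other than an ellipsoid.

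A second example is a real-valued histogram with $d+1$ bins in which neighboring databases differ by replacing a record. Then $B=\mathrm{conv}\{e_i-e_j\}$ in the hyperplane $\sum_iz_i=0$. Each nonempty proper set $P$ of $j$ bins gives a facet, on which
$$\nu=\mathbf 1_P-\frac j{d+1}\mathbf 1,\qquad \bar\omega=\frac{d+1}{j(d+1-j)}\,\nu.$$
By symmetry $N$ is scalar. Hence $\kappa=\kappa_0$ only if $j(d+1-j)$ does not depend on $j$, which fails with four or more bins.

**The best rate of domination.** Let $d\ge3$ and let $B$ be regular. Suppose $R_{\mathcal K}(x)\le V-c/(x^\top\kappa^{-1}x)$ for all large $x$. Theorem 2(a) then gives
$$c\int \frac{g^2}{u^\top\kappa^{-1}u}\le4\int\nabla g^\top\kappa\nabla g\qquad\text{for all }g\in C_c^\infty(\mathbb R^d\setminus\{0\}).$$
The best constant in Hardy's inequality is $(d-2)^2/4$, so $c\le(d-2)^2$. When $\kappa=\kappa_0$, the mechanism in (8) below achieves every smaller $c$.

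## V. Proofs of Theorems 1–3

### A. Outline of Proof

- Step 1 shows that the optimal staircase parameter is unique and nondegenerate.
- Step 2 proves a stability estimate and reduces lower bounds to an inequality for a single output.
- Step 3 proves parts (b) and (c) of Theorem 1.
- Step 4 finds the exact cost of a small flux.
- Step 5 proves Theorems 1(a), 2 and 3(a).

We scale Lebesgue measure so that $\mathrm{Vol}(B)=1$. In the coordinates $z=r\omega$ it becomes $d\,r^{d-1}\,dr\,d\mu(\omega)$. Constants may depend on the norm, $p$, $\epsilon$ and any fixed test functions. We write $Q:Q'$ for the trace inner product of matrices.

### B. Step 1

For $r\ge0$ let
$$\Psi(r)=\int_{rB}(\mathcal L-V)=\tfrac d{d+p}r^{d+p}-Vr^d,$$
and put $\Psi(r)=0$ for $r<0$. With $r_*=V^{1/p}$, the function $\Psi$ strictly decreases on $[0,r_*]$ and strictly increases afterwards. Define
$$G(\sigma)=\sum_{k\in\mathbb Z}b^k\Psi(k+\sigma).$$
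Then $G(\sigma+1)=G(\sigma)/b$. By the definition of $V$, we have $G\ge0$ and $G(\gamma)=0$.

**Lemma 5.** *The zeros of $G$ are exactly $\gamma+\mathbb Z$. If $d\le2$, then $\gamma<1$. In every dimension, $G$ is $C^2$ near $\gamma$ and $G''(\gamma)>0$.*

*Proof.* The function $G$ is $C^{d-1}$, and it is smooth away from the integers. On $[0,1]$, $G^{(d-1)}$ is a positive multiple of $\sum_{k\ge0}b^k(k+\sigma)^{p+1}$ minus an affine function. It therefore has positive second derivative on $(0,1)$ and at most two zeros in $[0,1]$.

If $d=1$, the nonnegative and strictly convex function $G$ has only one zero in $[0,1]$. This zero is interior because $G(0)=bG(1)$, and the lemma follows.

Let $d\ge2$. The zero set of each derivative of $G$ is 1-periodic. By Rolle's theorem, the number of zeros per period does not decrease under differentiation. So each $G^{(j)}$ with $j\le d-1$ has at most two zeros per period. Now $G'$ vanishes at every zero of $G$ and also between consecutive zeros. Hence $G$ has only one zero per period.

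Suppose $d=2$. If $\gamma=1$, then $G'$ has three zeros in $[0,1]$, which is impossible. If $G''(\gamma)=0$, strict convexity of $G'$ makes $G'>0$ just to the left of $\gamma$, which contradicts $G\ge0$.

Suppose $d\ge3$. By Rolle's theorem, $G''$ has two zeros in $(\gamma,\gamma+1)$. So $G''(\gamma)\ne0$, and it is positive because $\gamma$ is a minimum. ∎

We will use the following identities, in which the sums run over $k\ge0$:
$$\begin{gathered}\sum b^k\Psi(r_k)=\sum b^k\Psi'(r_k)=0,\qquad \sum b^k\Psi''(r_k)=\alpha S_d,\\ \sum b^k\frac{\Psi'(r_k)}{r_k}=-\beta S_d,\qquad \sum b^kr_k\Psi'(r_k)=pVS_d.\end{gathered}\tag{3}$$
The first two say that $G(\gamma)=G'(\gamma)=0$. The rest follow from $\Psi'(r)=d\,r^{d-1}(r^p-V)$.

Lemma 5 gives $\alpha>0$. Since $\sum b^k\Psi'(r_k)=0$, we have $\gamma<r_*$. Also $-\beta S_d=\sum b^k\Psi'(r_k)(1/r_k-1/r_*)<0$, so $\beta>0$.

### C. Step 2

For a noise $Z$, define its *excess cost* $\mathcal E$, its *flux* $m$, and a matrix $Q$ by
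$$\mathcal E=\mathbb E[\mathcal L(Z)-V],\qquad m=\mathbb E[(\mathcal L(Z)-V)Z],\qquad Q=\mathbb E[(\mathcal L(Z)-V)ZZ^\top].$$
The staircase has $\mathcal E=0$ and $m=0$. We call its matrix $Q^*$.

Put $\bar r=(V+1)^{1/p}$. A *chain* is a sequence of Borel sets $(A_k)_{k\in\mathbb Z}$, nonempty exactly from some index $k_0$ on, such that
$$A_k+B^\circ\subseteq A_{k+1},\qquad A_k\subseteq(\bar r+k-k_0)B\qquad(k\ge k_0).$$
Its *chain noise* has density proportional to $\sum_kb^k\mathbf 1_{A_k}$. Chain noises have uniformly exponential tails.

Let $\rho_k=\mathrm{Vol}(A_k)^{1/d}$ and
$$\sigma=\max_{k\ge k_0}\big(\min(\rho_k,r_*)-k\big).$$
Shifting the indices does not change the noise, so we always arrange that $|\sigma-\gamma|\le\frac12$. Since $-k_0\le\sigma\le r_*-k_0$, the index $k_0$ is then bounded. So the mass $\sum b^k\mathrm{Vol}(A_k)$ lies between two positive constants.

**Lemma 6.** *Every chain noise has $\mathcal E\ge0$ and $|m|^2\le C\mathcal E$. Along any sequence of chains with $\mathcal E\to0$,*
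$$\mathrm{Vol}(A_k\,\triangle\,r_kB)\to0\ \ (k\ge0),\qquad \sum_{k<0}\mathrm{Vol}(A_k)=O(\mathcal E^{3/2}),\qquad Q\to Q^*.$$

*Proof.* The sets $A_k$ and $\rho_kB$ have equal volume. Therefore
$$\sum_kb^k\!\int_{A_k}\!(\mathcal L-V)=G(\sigma)+\sum_kb^k\big[\Psi(\rho_k)-\Psi(\sigma+k)\big]+\sum_kb^k\!\int_{A_k\triangle\rho_kB}\!|\mathcal L-\rho_k^p|.\tag{4}$$

The Brunn–Minkowski inequality gives $\rho_{k+1}\ge\rho_k+1$ for $k\ge k_0$. If $\sigma+k<r_*$, the definition of $\sigma$ gives $\rho_k\le(\sigma+k)_+$. If $\sigma+k>r_*$, then $k$ exceeds the index $j$ that attains $\sigma$, so $\rho_k\ge\rho_j+k-j\ge\sigma+k$. In both cases, and also when $\sigma+k=r_*$, the bracket in (4) equals the integral of $|\Psi'|$ between $\rho_k$ and $(\sigma+k)_+$. So every term on the right of (4) is nonnegative, and $\mathcal E\ge0$.

Now let $\mathcal E\to0$. Lemma 5 gives $|\sigma-\gamma|\le C\sqrt{\mathcal E}$. The brackets then give $\rho_k\to r_k$ for each $k\ge0$. For $k<0$ we have $\rho_k\le(\sigma+k)_+$. This is eventually zero unless $\gamma=1$ and $k=-1$. In that case $d\ge3$ and $\rho_{-1}\le C\sqrt{\mathcal E}$. This proves the bound for negative $k$.

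For $k\ge0$ and small $\mathcal E$, we have $\rho_k\ge\gamma/2$. Hence $|\mathcal L(z)-\rho_k^p|\ge c\,\big|\|z\|-\rho_k\big|$. Inside $(k+C)B$, a shell of thickness $h$ has volume at most $C(k+1)^{d-1}h$. So (4) implies
$$\sum_{k\ge0}b^k(k+1)^{1-d}\,\mathrm{Vol}(A_k\triangle\rho_kB)^2\le C\mathcal E.\tag{5}$$
This gives the convergence of the sets, and $Q\to Q^*$ follows by dominated convergence.

Finally, $\int_{\rho_kB}(\mathcal L-V)z\,dz=0$ by symmetry. So (5) and the Cauchy–Schwarz inequality give $|m|\le C\sqrt{\mathcal E}$ when $\mathcal E$ is small. For larger $\mathcal E$ the same bound holds because $m$ is bounded. ∎

**Lemma 7.** *Let $\phi\ge0$ and $\psi\le\phi$ be bounded integrable functions that vanish outside an open convex set $\Omega$. Suppose that, for every $y\in\mathbb R^d$ and every chain noise $Z$,*
$$\mathbb E\big[\phi(y+Z)(\mathcal L(Z)-V)-\psi(y+Z)\big]\ge0.\tag{6}$$
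*Then every private mechanism on $\Omega$ satisfies $\int\phi\,(R_{\mathcal K}-V)\ge\int\psi$.*

*Proof.* The measures $\mathcal K(\cdot\mid x)$ are mutually absolutely continuous. Let $f_y(x)$ be a jointly measurable density with respect to one of them, $\mathcal K_0$. By Fubini's theorem, for $\mathcal K_0$-almost every $y$ we have $f_y(x)\le e^\epsilon f_y(x')$ for almost all pairs with $\|x-x'\|\le1$. Replace $f_y$ by the upper limit of its averages over shrinking balls. This changes it only on a null set, and the inequality now holds whenever $\|x-x'\|<1$.

Put $w_y(x)=\phi(x)(\mathcal L(x-y)-V)-\psi(x)$. Then
$$\int\phi\,(R_{\mathcal K}-V)-\int\psi=\int\mathcal K_0(dy)\int w_yf_y\,dx.$$
We show that the inner integral is nonnegative.

Since $\psi\le\phi$, we have $w_y\ge0$ outside $D=(y+\bar rB)\cap\Omega$. We may assume that $D\neq\emptyset$ and $f_y\not\equiv0$. Then $f_y$ is positive, and it is bounded on $D$. For $\tau\in(b,1]$ define
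$$D_k=\{x\in D:f_y(x)>\tau b^k\},\qquad A_k=D_k\cup\bigcup_{j<k}\big(D_j+(k-j)B^\circ\big).$$
The sets $A_k-y$ form a chain. By privacy and the convexity of $\Omega$, the set $A_k\cap\Omega$ is contained in $\{f_y>\tau b^k\}$, and these two sets agree on $D$. Hence, by (6),
$$\sum_kb^k\int_{\{f_y>\tau b^k\}}w_y\ \ge\ \sum_kb^k\int_{A_k}w_y\ \ge\ 0.$$
Integrating the left side over $\tau\in(b,1]$ gives $\int w_yf_y$. ∎

### D. Step 3

*Proof of Theorem 1(b).* Fix $\eta>0$. Since $Q$ is bounded, Lemma 6 gives $|Q-Q^*|\le\eta+C_\eta\mathcal E$ for all chain noises. For $0<\delta\le\frac12$ and $T\ge1$, let
$$\phi(x)=(1+|x|^2)^{-\delta}\,(1+|x|^2/T^2)^{-2},\qquad q_j(x)=\delta(1+|x|)^{-j}+(T+|x|)^{-j}.$$
Then $|\nabla^j\phi|\le C\phi q_j$ for $j=1,2,3$. Moving the argument by $z$ changes $\phi$ and each $q_j$ by a factor of at most $C(1+|z|)^C$. These constants do not depend on $\delta$, $T$ or $\eta$.

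Taylor's theorem at $y$ gives
$$\begin{aligned}&\mathbb E\big[\phi(y+Z)(\mathcal L(Z)-V)-\tfrac12Q^*\!:\!\nabla^2\phi(y+Z)\big]\\&\qquad\ge\phi\,\mathcal E+\nabla\phi\cdot m+\tfrac12(Q-Q^*)\!:\!\nabla^2\phi-C\phi q_3\\&\qquad\ge\phi\,\big[\mathcal E-Cq_1\sqrt{\mathcal E}-Cq_2(\eta+C_\eta\mathcal E)-Cq_3\big].\end{aligned}$$
Take $\delta$ and $1/T$ so small that $CC_\eta q_2\le\frac12$. Minimizing over $\mathcal E$ bounds the last line below by $-Ch(y)$, where $h=\phi\,(q_1^2+\eta q_2+q_3)$. We also have $\mathbb E\,h(y+Z)\ge c\,h(y)$.

So (6) holds with $\psi=\frac12Q^*\!:\!\nabla^2\phi-C'h$. Moreover $\psi\le\phi$ once $\delta$ and $1/T$ are small. Since $\int\nabla^2\phi=0$ and $\phi\le1$, Lemma 7 yields
$$\int\phi\,(V-R_{\mathcal K})_+\le\int(R_{\mathcal K}-V)_++C'\int h.$$

Now we use $d\le2$. In these dimensions
$$\int(1+|x|)^{-2-2\delta}\le C/\delta,\qquad \int(1+|x|)^{-3}\le C,\qquad \int\phi\,(T+|x|)^{-2}\le CT^{-2\delta}.$$
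Hence $\int h\le C(\delta+\eta+T^{-2\delta})$. Let $T\to\infty$, then $\delta\to0$, then $\eta\to0$. Monotone convergence finishes the proof. ∎

Next we compute what post-processing achieves. Put $J=\alpha_0N$, so that $\kappa_0=\frac12(pV/d)^2J^{-1}$.

**Lemma 8.** *Let $Z\sim f_\gamma$.*

*(a) As $c\to0$, the noise $Z+c$ has $\mathcal E=\frac12c^\top Jc+o(|c|^2)$ and $m=\frac{pV}dc+o(|c|)$.*

*(b) Suppose a vector field $\theta$ satisfies $|\nabla^j\theta(x+z)|\le C_0t^{j+1}(1+|z|)^3$ for all $z$ and $j=0,1,2$. The mechanism that outputs $Y+\frac{pV}dJ^{-1}\theta(Y)$, where $Y=x+Z$, has*
$$R(x)=V+\theta(x)^\top\kappa_0\theta(x)+2\,\mathrm{div}(\kappa_0\theta)(x)+o(t^2).\tag{7}$$
*For fixed $C_0$, the error term is uniform in $x$ and $\theta$ as $t\to0$.*

*Proof.* (a) The radial function of $c+r_kB$ is $r_k+O(|c|)$ everywhere, and it is $r_k+\nu\cdot c+o(|c|)$ almost everywhere. Therefore
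$$\int_{c+r_kB}\mathcal L-\int_{r_kB}\mathcal L=\int_{(c+r_kB)\triangle r_kB}|\mathcal L-r_k^p|=\tfrac12dp\,r_k^{d+p-2}c^\top Nc+o(|c|^2).$$
Summing over $k$ by dominated convergence gives $\mathcal E$. By (2), $\mathbb E[Z\,\nabla\mathcal L(Z)^\top]=\frac{pV}dI$, and this gives $m$.

(b) Let $\xi=\frac{pV}dJ^{-1}\theta$. Then
$$\xi(x+Z)-\xi(x)=D\xi(x)Z+O\big(t^3(1+|Z|)^5\big).$$
The convex function $\mathcal L$ is almost surely differentiable at $Z$, so its subgradients at nearby points converge to $\nabla\mathcal L(Z)$. The mean value theorem and dominated convergence give
$$R(x)=\mathbb E\,\mathcal L(Z+\xi(x))+\mathbb E\big[\nabla\mathcal L(Z)\cdot D\xi(x)Z\big]+o(t^2).$$
The second term equals $\frac{pV}d\,\mathrm{div}\,\xi(x)$. Apply (a) to the first. ∎

*Proof of Theorem 1(c).* For $T\ge1$ take
$$\theta(y)=-\frac{(d-2)\,\kappa_0^{-1}y}{T^2+y^\top\kappa_0^{-1}y}.$$
At each $x$, Lemma 8(b) applies with $t^2=(T^2+x^\top\kappa_0^{-1}x)^{-1}\le T^{-2}$ and a fixed $C_0$. Direct calculation gives $\theta^\top\kappa_0\theta\le(d-2)^2t^2$ and $\mathrm{div}(\kappa_0\theta)\le-(d-2)^2t^2$. So, uniformly in $x$ as $T\to\infty$,
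$$R(x)\le V-\frac{(d-2)^2-o(1)}{T^2+x^\top\kappa_0^{-1}x}.\tag{8}$$
The mechanism is private because it post-processes the staircase. ∎

### E. Step 4

In this step $B$ is regular, and $s$ is a function in the domain of $\Lambda$. A *field* is a smooth map $v:\mathbb R^d\setminus\{0\}\to\mathbb R^d$ that is constant on rays from the origin. On $\partial B$ define
$$\mathrm{Div}\,v=\mathrm{div}\,v-(d-1)\,\nu\cdot v,\qquad \Gamma(v)=\lim_{\tau\downarrow0}\frac2{\tau^2}\int\big(\|\omega+\tau v\|-1-\tau\,\nu\cdot v\big)\,d\mu.$$

**Lemma 9.** *(a) The operator $\Lambda$ is symmetric and nonnegative, $\alpha+\beta\Lambda$ is invertible, and $\Lambda\nu=(d-1)\nu$.*

*(b) The limit $\Gamma(v)$ exists for every field. Let $\varphi\in L^2(\mu)$ have mean zero on each facet, with $\varphi=0$ in the smooth case. Then there are fields $v_i$ with $\Gamma(v_i)\to\langle s,\Lambda s\rangle$ and $\mathrm{Div}\,v_i\to\varphi-\Lambda s$ in $L^2(\mu)$.*

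*(c) For small $\tau>0$, the body $\{z:\nu(\omega)\cdot z\le1+\tau s(\omega)\text{ for all }\omega\}$ has radial function $1+\tau s-\zeta_\tau$, where*
$$0\le\zeta_\tau\le C\tau,\qquad \int\zeta_\tau\,d\mu=\tfrac{\tau^2}2\langle s,\Lambda s\rangle+O(\tau^3).$$

*Proof.* For $d=1$ all three parts are immediate, with $v_i=0$. Assume $d\ge2$.

*Smooth balls.* Let $M=\nabla^2\|\cdot\|$, so that $\Gamma(v)=\int v^\top Mv\,d\mu$. Extend $s$ to be constant on rays. The divergence theorem for $sv$ on $B$ gives
$$\langle s,\mathrm{Div}\,v\rangle=-\int\nabla s\cdot v\,d\mu.$$
The field $v_s=\nabla\tilde s\circ\nu$ satisfies $\nu\cdot v_s=s$, $\nabla s=Mv_s$ and $\mathrm{Div}\,v_s=-\Lambda s$. Hence
$$\langle s',\Lambda s\rangle=\int v_{s'}^\top Mv_s\,d\mu.$$
So $\Lambda$ is symmetric and nonnegative. It is elliptic because the curvature is positive, so $\alpha+\beta\Lambda$ is invertible on smooth functions. If $s$ is a component of $\nu$, then $\tilde s$ is linear and $\Lambda s=(d-1)s$. This proves (a), and $v_i=v_s$ proves (b).

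For small $\tau$, the body in (c) has boundary $\{\omega+\tau v_s(\omega)\}$. At such a point the norm is $1+\tau s(\omega)+\frac{\tau^2}2v_s^\top Mv_s+O(\tau^3)$, and the value of $s$ is $s(\omega)+\tau v_s^\top Mv_s+O(\tau^2)$. Thus $\zeta_\tau=\frac{\tau^2}2v_s^\top Mv_s+O(\tau^3)$. The constraint indexed by $\omega$ shows that $\zeta_\tau(\omega)\ge0$.

*Polytopes.* We have $\langle s',\Lambda s\rangle=\sum w_{FF'}(s'_F-s'_{F'})(s_F-s_{F'})$, summed over the ridges. So $\Lambda$ is symmetric and nonnegative.

For a ridge $F\cap F'$, let $\mu_{FF'}$ be the uniform measure on it with mass $w_{FF'}$, and put $\nu_{FF'}=\nu_F-\nu_{F'}$. The divergence theorem on the pyramid $\mathrm{conv}(0,F)$ gives
$$\int_F\mathrm{Div}\,v\,d\mu=-\sum_{F'}\int\nu_{FF'}\cdot v\,d\mu_{FF'}.\tag{9}$$
Taking $v$ constant gives $\Lambda\nu=(d-1)\nu$, which completes (a).

On $F$, use $h=\nu_{FF'}\cdot\omega\ge0$ as a coordinate transverse to the ridge. To leading order near the ridge,$$d\mu=dh\,d\mu_{FF'}.$$
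To see this, note that the cone over $\{h<h_0\}$ is a wedge along $\mathrm{conv}(0,F\cap F')$. Its thickness at a point $z$ is $h_0\|z\|/|\nu_{FF'}|$ to leading order, and the mean of $\|z\|$ over that set is $(d-1)/d$.

The integrand of $\Gamma$ and the function $\zeta_\tau$ are both nonnegative and $O(\tau)$. They vanish farther than $O(\tau)$ from the ridges. The points within $O(\tau)$ of a face of dimension at most $d-3$ have measure $O(\tau^2)$, so they contribute $O(\tau^3)$. Elsewhere only two facets matter.

There the integrand of $\Gamma$ is $(-h-\tau\,\nu_{FF'}\cdot v)_+$. Integrating in $h$ on both sides of each ridge gives
$$\Gamma(v)=\sum_{\text{ridges}}\int(\nu_{FF'}\cdot v)^2\,d\mu_{FF'}.\tag{10}$$
In the same region the radial function in (c) is $\min\{1+\tau s_F,\ (1+\tau s_{F'})/(1-h)\}$. So $\zeta_\tau=(\tau(s_F-s_{F'})-h)_++O(\tau^2)$, and integrating proves (c).

For (b), place smooth bumps near the relative interiors of the ridges so that $\nu_{FF'}\cdot v_i\to s_F-s_{F'}$ in $L^2(\mu_{FF'})$. By (10), $\Gamma(v_i)\to\langle s,\Lambda s\rangle$. By (9), the facet averages of $\mathrm{Div}\,v_i$ converge to $-\Lambda s$.

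Now add fields that are tangent to a facet and supported in its relative interior. They do not change (9) or (10), and on them $\mathrm{Div}$ is the ordinary divergence within the facet. Such divergences are dense among the mean-zero functions in $L^2(F)$, since a function orthogonal to all of them is constant. So we can arrange that $\mathrm{Div}\,v_i\to\varphi-\Lambda s$. ∎

Fix $\theta\in\mathbb R^d$ and put
$$s=-pV(\alpha+\beta\Lambda)^{-1}(\theta\cdot\bar\omega).$$
By (1),
$$\tfrac12\langle s,(\alpha+\beta\Lambda)s\rangle=\theta^\top\kappa\theta,\qquad pV\int s\,\omega\,d\mu=-2\kappa\theta.\tag{11}$$
For small $t>0$, let $Z_{t,\theta}$ have density proportional to $\sum_{k\ge0}b^k\mathbf 1_{B_k}$, where
$$B_k=\{z:\nu(\omega)\cdot z\le r_k+ts(\omega)\text{ for all }\omega\}.$$
This is a staircase whose faces have been displaced by $ts$. It is a private noise because $B_k+B\subseteq B_{k+1}$.

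**Lemma 10.** *Let $t\downarrow0$.*

*(a) The noise $Z_{t,\theta}$ has $\mathcal E=t^2\theta^\top\kappa\theta+o(t^2)$ and $m=-2t\kappa\theta+o(t)$. Its first two moments and its matrix $Q$ are within $O(t)$ of those of the staircase.*

*(b) Any family of chain noises with $\mathcal E=O(t^2)$ satisfies*
$$\mathcal E+t\,\theta\cdot m\ \ge\ -t^2\,\theta^\top\kappa\theta-o(t^2).\tag{12}$$

*Proof of (a).* By Lemma 9(c), $B_k$ has radial function $r_k+ts-r_k\zeta_{t/r_k}$. Expanding $\Psi$ about $r_k$ and using (3) gives
$$\sum_kb^k\int_{B_k}(\mathcal L-V)=\sum_kb^k\int\Psi\big(r_k+ts-r_k\zeta_{t/r_k}\big)\,d\mu=\frac{S_dt^2}2\langle s,(\alpha+\beta\Lambda)s\rangle+o(t^2).$$
A first-order expansion gives $m=t\,pV\int s\,\omega\,d\mu+o(t)$. Now apply (11). The remaining claims hold because each radial function moves by $O(t)$.

*Proof of (b).* We cover space by straight lines that narrowly miss the origin, and apply the privacy constraint along each line.

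*Preparing the chain.* Let $h_t(z)=(\mathcal L(z)-V)(1+t\theta\cdot z)_+$, and define
$$X=\frac1{S_d}\sum_{k\ge0}b^k\Big(\int_{A_k}h_t-\int_{r_kB}h_t\Big).$$
Lemma 6 and the exponential tails give $\mathcal E+t\theta\cdot m=X+o(t^2)$.

There is $\eta=\eta(t)\to0$ such that
$$(r_k-\eta)B\subseteq A_k\quad(k\ge1),\qquad A_k\subseteq(r_k+\eta)B\quad(0\le k\le r_*+1).$$
For the first inclusion, Lemma 6 shows that every point of $r_0B$ is within $o(1)$ of $A_0$, and $A_k\supseteq A_0+kB^\circ$. For the second, each $z\in A_k$ has $z+B^\circ\subseteq A_{k+1}$, while $\mathrm{Vol}(A_{k+1}\setminus r_{k+1}B)\to0$.

Add $(r_0-\eta)B$ to $A_0$. This preserves $A_0+B^\circ\subseteq A_1$. It cannot increase $X$, because $r_0<r_*$. So we may assume that the first inclusion also holds for $k=0$.

*Reduction to lines.* Fix a field $v$ and write $a=\nu\cdot v$. Let $\chi$ be smooth, zero near the origin, and equal to one for $\|z\|\ge\gamma/2$. For small $t$, the map $\Phi(z)=z+t\chi(z)v(z)$ is a diffeomorphism of $\mathbb R^d$. The set $\Phi(\frac\gamma2B)$ lies in both $A_k$ and $r_kB$, so it contributes nothing to $X$.

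For $r\ge\gamma/2$ we have $\Phi(r\omega)=r\omega+tv(\omega)$. The measure $h_t\,dz$ pulls back to $w_t\,dr\,d\mu$, where
$$w_t(r,\omega)=d\,r^{d-1}\,h_t\big(r\omega+tv(\omega)\big)\,\det\big(I+tDv(\omega)/r\big).$$

Fix $\omega$. The function $r\mapsto\|r\omega+tv\|$ is convex and within $O(t)$ of $r$ on $[0,\infty)$. It is therefore strictly increasing for $r\ge\gamma/2$. Hence there is $\hat r=r_*+O(t)$ such that $w_t\le0$ for $r\le\hat r$ and $w_t\ge0$ for $r\ge\hat r$. Define
$$\varsigma=\sup\{r-r_k:\ k\ge0,\ \gamma/2\le r\le\hat r,\ \Phi(r\omega)\in A_k\}.$$
The inclusions above give $|\varsigma|\le\eta+Ct$.

If $r\le\hat r$ and $\Phi(r\omega)\in A_k$, then $r\le r_k+\varsigma$. If $\hat r<r<r_k+\varsigma$, there are $r'\le\hat r$ and $k'$ with $\Phi(r'\omega)\in A_{k'}$ and $0<r-r'<k-k'$. Then $\Phi(r\omega)=\Phi(r'\omega)+(r-r')\omega$ lies in $A_k$.

So replacing the trace of $A_k$ on this line by $\{r\le r_k+\varsigma\}$ cannot increase the integral of $w_t$. Let $\ell_k(\omega)\ge\gamma/2$ solve $\|\ell_k\omega+tv\|=r_k$. We have shown that
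$$X\ \ge\ \frac1{S_d}\int\ \inf_{|\varsigma|\le\eta+Ct}\ \sum_{k\ge0}b^k\int_{\ell_k}^{r_k+\varsigma}w_t\,dr\ d\mu.\tag{13}$$

*Expansion.* All error terms below grow at most polynomially in $k$, so they can be summed against $b^k$.

Write $\ell_k=r_k-ta-\delta_k$. Then $\delta_k$ equals $\ell_k$ times the integrand of $\Gamma(v)$ at $\tau=t/\ell_k$. That integrand is nonnegative and nondecreasing in $\tau$, and $\ell_k=r_k+O(t)$. Hence $0\le\delta_k\le Ct$, $\delta_k=o(t)$ almost everywhere, and
$$\int\delta_k\,d\mu=\frac{t^2}{2r_k}\big(\Gamma(v)+o(1)\big).$$

Write $w_t=\Psi'(r)+tu_t$. For the term $\Psi'$, the identities (3) give
$$\frac1{S_d}\sum b^k\Psi(r_k+\varsigma)=\Big(\frac\alpha2+o(1)\Big)\varsigma^2$$
and
$$\frac1{S_d}\int\sum b^k\Psi(\ell_k)\,d\mu=\frac{t^2}2\big(\alpha\langle a,a\rangle+\beta\,\Gamma(v)\big)+o(t^2).$$

For the other term, $|u_t|\le C(1+r)^{d+p}$. Wherever the norm is differentiable at $\omega$, locally uniformly in $r$,
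$$u_t\ \to\ dp\,r^{d+p-2}a+\Psi'(r)\big(r\,\theta\cdot\omega+\mathrm{div}\,v(\omega)/r\big).$$
Put $U=\alpha_0a+pV\theta\cdot\omega-\beta\,\mathrm{div}\,v$. By (3) again,
$$\Big|\frac t{S_d}\sum b^k\int_{\ell_k}^{r_k+\varsigma}u_t\,dr-t(\varsigma+ta)U\Big|\le t(|\varsigma|+t)\,\iota_t(\omega),$$
where $\iota_t$ is uniformly bounded, does not depend on $\varsigma$, and tends to zero almost everywhere.

Insert these three estimates in (13), minimize over $\varsigma$, and integrate by bounded convergence. This gives
$$\begin{aligned}\liminf_{t\to0}\frac X{t^2}&\ge-\frac\beta2\Gamma(v)+\int\Big(-\frac{U^2}{2\alpha}+aU-\frac\alpha2a^2\Big)d\mu\\&=-\frac\beta2\Gamma(v)-\frac1{2\alpha}\int\big(pV\theta\cdot\omega-\beta\,\mathrm{Div}\,v\big)^2d\mu.\end{aligned}$$
The last equality uses $\alpha_0-\alpha=(d-1)\beta$.

*Choice of the field.* Apply Lemma 9(b) with $\varphi=\frac{pV}\beta\,\theta\cdot(\omega-\bar\omega)$. Then
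$$pV\theta\cdot\omega-\beta\,\mathrm{Div}\,v_i\ \to\ pV\theta\cdot\bar\omega+\beta\Lambda s=-\alpha s.$$
The lower bound therefore tends to $-\frac12\langle s,(\alpha+\beta\Lambda)s\rangle$, which equals $-\theta^\top\kappa\theta$ by (11). ∎

### F. Step 5

We first turn (12) into a lower bound for mechanisms.

**Lemma 11.** *Let the norm be arbitrary, and let $H$ be a nonnegative quadratic form. Suppose that, for every $\theta$, (12) holds with $H(\theta)$ in place of $\theta^\top\kappa\theta$. Then for every $g\in C_c^\infty(\Omega)$, uniformly over private mechanisms on $n\Omega$,*
$$\int\big(R_{\mathcal K}(nu)-V\big)\,g(u)^2\,du\ \ge\ -\frac4{n^2}\int H(\nabla g)-o(n^{-2}).$$

*Proof.* Put $t=1/n$ and $\phi=g^2$, and let $C_1$ be a large constant. The function $|\nabla g|^2\mathbf 1_{\{g=0\}}$ is upper semicontinuous and vanishes almost everywhere. So there is a nonnegative $P\in C_c(\Omega)$, with arbitrarily small integral, such that $P>C_1|\nabla g|^2\mathbf 1_{\{g=0\}}$ on $\mathrm{supp}\,g$. Define
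$$\psi=\tfrac12Q^*\!:\!\nabla^2\phi-4H(\nabla g)-P.$$

Where $g=0$ we have $\nabla^2\phi=2\nabla g\nabla g^\top$. So $\psi<0$ on $\{g=0\}\cap\mathrm{supp}\,g$, and $\psi\le0$ outside $\mathrm{supp}\,g$. By compactness, $t^2\psi\le\phi$ for small $t$. By Lemma 7, it is enough to prove (6) for the functions $\phi(t\,\cdot)$ and $t^2\psi(t\,\cdot)$ when $t$ is small.

Suppose (6) fails along a sequence of points $y$ and chain noises with $t\to0$. The integrand must then be negative somewhere, so $u=ty$ is within $O(t)$ of $\mathrm{supp}\,g$. Pass to a subsequence with $u\to u_0\in\mathrm{supp}\,g$. Taylor's theorem gives
$$\frac{\phi(u)\,\mathcal E+t\,\nabla\phi(u)\cdot m}{t^2}+\tfrac12(Q-Q^*)\!:\!\nabla^2\phi(u_0)+4H(\nabla g(u_0))+P(u_0)\le o(1).\tag{14}$$

Suppose $g(u_0)\ne0$. Then (14) and $|m|^2\le C\mathcal E$ force $\mathcal E=O(t^2)$ and $m=O(t)$. Hence $Q\to Q^*$. Apply the hypothesis with $\theta=2\nabla g(u_0)/g(u_0)$. It bounds the first term of (14) below by $-4H(\nabla g(u_0))-o(1)$. This contradicts $P(u_0)>0$.

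Suppose $g(u_0)=0$. By $|m|^2\le C\mathcal E$, the first term is at least $-C|\nabla g(u)|^2$. The second term is at least $-C|\nabla g(u_0)|^2$. This contradicts $P(u_0)>C_1|\nabla g(u_0)|^2$. ∎

The matching mechanism blends the displaced staircases of Step 4.

**Lemma 12.** *Let $B$ be regular, let $\theta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, and let $\eta>0$. For all small $t$ there is a private mechanism on $\mathbb R^d$ such that, for every $x$,*
$$R(x)\le V+t^2\big[\theta^\top\kappa\theta+2\,\mathrm{div}(\kappa\theta)+\eta\big](tx).\tag{15}$$

*Proof.* Take the multilinear hat functions of a fine grid $\{\theta_j\}\subset\mathbb R^d$. Convolve them with a narrow even mollifier, and compose them with $\theta$. This gives finitely many nonzero smooth functions $\chi_j\ge0$, with bounded derivatives, such that
$$\sum_j\chi_j=1,\qquad \sum_j\chi_j\theta_j=\theta,\qquad \sum_j\chi_j\,\theta_j^\top\kappa\theta_j\le\theta^\top\kappa\theta+\eta/2.$$

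Let $Z_j=Z_{t,\theta_j}$ have density $f_j$. Put
$$\rho=1-t^{5/2}+t\sum_j\nabla\chi_j\cdot\mathbb EZ_j,\qquad k(y\mid x)=\sum_j(\rho\chi_j)(ty)\,f_j(x-y).$$
Since $\mathbb EZ_j=O(t)$, the function $\rho-1$ and its derivatives are $O(t^2)$. The weights in $k$ are nonnegative and depend only on $y$. So $k$ satisfies the privacy inequality.

The total mass of $k(\cdot\mid x)$ is $M(x)=\sum_j\mathbb E[(\rho\chi_j)(tx-tZ_j)]$. Expand this to second order. The second moments of the $Z_j$ agree up to $O(t)$, and $\sum_j\nabla^2\chi_j=0$. By the choice of $\rho$, uniformly in $x$,
$$M(x)=1-t^{5/2}+O(t^3).$$

Let $\hat f$ be the probability density proportional to $e^{-\epsilon\|z\|/2}$. Our mechanism has density
$$k(y\mid x)+(1-M(x))\,\hat f(y-x).$$
For small $t$, the values of $1-M$ are positive and within a factor $e^{\epsilon/2}$ of one another. So the second term also satisfies the privacy inequality, and the mechanism is private.

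Write $\mathcal E_j,m_j,Q_j$ for the quantities of $Z_j$. The same expansion gives
$$R(x)-V=\sum_j\Big[\chi_j\mathcal E_j-t\,\nabla\chi_j\cdot m_j+\tfrac{t^2}2\nabla^2\chi_j\!:\!Q_j\Big](tx)+O(t^{5/2}).$$
By Lemma 10(a), the last terms sum to $O(t^3)$ and the others give (15). ∎

*Proof of Theorem 1(a).* By Lemma 6, the hypothesis of Lemma 11 holds for every norm with $H(\theta)=C|\theta|^2$. Hence $\sup R_{\mathcal K}\ge V-O(n^{-2})$. Let $n\to\infty$. ∎

*Proof of Theorem 2.* Lemmas 10(b) and 11 give the lower bound in (a). Bounding the supremum in (b) below by the average against $g^2$, and optimizing over $g$, gives the lower bound in (b).

For the upper bounds, write $H(\theta)=\theta^\top\kappa\theta$ and use Lemma 12 with $t=1/n$. For (a), integration by parts gives
$$\int g^2\big[H(\theta)+2\,\mathrm{div}(\kappa\theta)\big]=\int H(g\theta-2\nabla g)-4\int H(\nabla g).$$
Take $\theta=2g\nabla g/(g^2+\delta)$. The first integral on the right tends to zero as $\delta\to0$.

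For (b), let $\Omega'$ be a slight dilation of $\Omega$ about an interior point. Let $W'$ be smooth and uniformly close to a continuous extension of $W$. A change of variables shows that $\lambda'=\lambda(\Omega',W')$ can be made arbitrarily close to $\lambda(\Omega,W)$.

The corresponding first Dirichlet eigenfunction $g$ is smooth and positive in $\Omega'$. Choose $\theta\in C_c^\infty$ equal to $2\nabla\log g$ near $\overline\Omega$. On $\Omega$ we then have
$$H(\theta)+2\,\mathrm{div}(\kappa\theta)=\frac{4\,\mathrm{div}(\kappa\nabla g)}g=W'-\lambda'.$$
Now (15) completes the proof. ∎

*Proof of Theorem 3(a).* Apply Lemma 8(b) to the field $y\mapsto t\,\theta(ty)$. It gives a post-processing that satisfies (15) with $\kappa_0$ in place of $\kappa$. The upper bounds follow as in Theorem 2.

For the lower bounds, run the proof of Lemma 7 on $\mathbb R^d$, conditioning on both the staircase output $Y$ and the final answer $y$. The likelihood is then $f_\gamma(x-Y)$. So (6) is needed only for the chains built from this likelihood. Inside $\bar rB$, such a chain agrees with the sets $c+r_{k+j}B$, where $c=Y-y$ and $j$ is an index shift.

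The proof of Lemma 11 uses (12) only when $\mathcal E=O(t^2)$. In that case Lemma 6 shows that $(c+r_jB)\cap\bar rB$ converges in measure to $\gamma B$. Since $\gamma<\bar r$, convexity forces $j=0$ eventually and $c\to0$. The chain then equals $(c+r_kB)_{k\ge0}$ up to null sets. By Lemma 8(a), $c=O(t)$ and
$$\mathcal E+t\theta\cdot m=\tfrac12c^\top Jc+\tfrac{pV}d\,t\,\theta\cdot c+o(t^2)\ \ge\ -t^2\theta^\top\kappa_0\theta-o(t^2).$$
So the conclusion of Lemma 11 holds for post-processings with $H(\theta)=\theta^\top\kappa_0\theta$, and both lower bounds follow. ∎
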